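# A Sharp Bandwidth Threshold for Minimum Error Entropy Regression with High-Dimensional Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how small the bandwidth $h$ of the minimum error entropy (MEE) criterion can be before gradient descent loses fast global convergence. The setting is linear regression with standard Gaussian inputs, the Gaussian kernel, and independent noise with a smooth density $f$. The dimension $n$ and sample size $m$ satisfy $(m\log^2m)^{1/3}\ll n\ll m$, and $h\to0$. The critical bandwidth is given by $h_c^2=2n\|f\|_\infty/(\mathrm e\,m\int f'^2)$. If $\lim h/h_c>1$, gradient descent with a small constant step, from any deterministic start at bounded distance, converges linearly to the unique global minimizer. If $0<\lim h/h_c<1$, no first order method that stays in the span of its gradients approaches a global minimizer in $o(n)$ steps. Both statements hold with probability tending to one. In both cases we also find the exact asymptotic error of the MEE estimator. It jumps at $h_c$, and below $h_c$ it is governed by the ground state of a spherical spin glass.**

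***Index Terms*—Minimum error entropy, gradient descent, global convergence, bandwidth, phase transition, spin glass.**

## I. Introduction

The MEE principle fits a model by minimizing a kernel estimate of the entropy of its residuals [2]. With a large bandwidth the criterion is close to least squares. With a small bandwidth it responds to the shape of the noise density, but it can be far from convex.

Hu, Wu, and Zhou [1] proved that gradient descent for linear MEE reaches squared error $O(1/m)$ when the data are bounded and $h$ is large. For isotropic inputs and the Gaussian kernel, their conditions force both $m$ and $h$ to be at least of order $n^2$. They remarked that much smaller bandwidths work in practice. Large bandwidths are also used in [3], [5], while small bandwidths are studied statistically, in fixed dimension, in [4], [6]. This leaves the question of where global convergence actually ends, and what happens to the estimator beyond that point. We answer it, with exact constants, for a high-dimensional Gaussian model.

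Let $(\mathbf x_i,y_i)_{i=1}^m$ be independent observations from $y=\mathbf w_*^\top\mathbf x+\epsilon$, and let $X$ be the matrix with rows $\mathbf x_i^\top$. Write $K_h$ for the $N(0,h^2)$ density and $r_i=y_i-\mathbf w^\top\mathbf x_i$. An MEE estimator $\hat{\mathbf w}$ minimizes
$$R(\mathbf w)=-\frac1{2m^2}\sum_{i,j=1}^mK_h(r_i-r_j)$$
over $\mathbb R^n$. This is the objective of [1] divided by $2h^3$. Gradient descent is the iteration $\hat{\mathbf w}_{t+1}=\hat{\mathbf w}_t-\eta\nabla R(\hat{\mathbf w}_t)$.

For a noise density $f$, put
$$a=\int f'^2,\qquad \sigma^2=\int f'^2f,\qquad h_c^2=\frac{2\|f\|_\infty}{\mathrm e\,a}\cdot\frac nm .$$
The following assumptions are in force throughout.

**(A1)** $\mathbf x\sim N(0,I_n)$, and $\epsilon$ is independent of $\mathbf x$ with a fixed density $f$ in the Sobolev space $H^5(\mathbb R)$.

**(A2)** $n/m\to0$ and $n^3/(m\log^2m)\to\infty$.

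**(A3)** $h\to0$ and $h_c^2/h^2\to\theta\in[0,\infty)$.

The noise need not be symmetric or unimodal, and it need not have a mean. Finite Gaussian mixtures, Student laws, and the Cauchy law all qualify. The ratio $m/n$ may diverge arbitrarily slowly.

The error of $\hat{\mathbf w}$ involves a function that does not depend on $f$. Let $\mathcal C$ be the set of positive, nondecreasing, concave functions on $(0,\infty)$. Define
$$A_s(\chi)=s^2\!\int_0^\infty\! \mathrm e^{-sy}\chi(y)\,dy,\quad M(\chi)=\sup_{s>0}\tfrac12\mathrm e^{1-s/2}A_s(\chi),\quad B_z(\chi)=\int_0^z\!\frac{dy}{\chi(y)},$$
$$\Lambda(z)=\inf_{\chi\in\mathcal C}M(\chi)B_z(\chi),\qquad \Psi(\theta)=\max_{z\ge0}\{\theta\Lambda(z)-z\}.$$
Lemma 7 shows that for $\theta\ne1$ the last maximum is attained at a unique point $z_\theta$.

***Theorem 1:*** Let $\theta\neq1$. With probability tending to one, $R$ attains its minimum. Uniformly over the global minimizers,
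$$\frac mn\|\hat{\mathbf w}-\mathbf w_*\|^2\longrightarrow\frac{\sigma^2}{a^2}+\frac{\|f\|_\infty}{a}\,Q(\theta)\quad\text{in probability}.$$
Here $Q(\theta)=0$ for $\theta<1$. For $\theta>1$ we have $Q(\theta)=2z_\theta/(\mathrm e\theta)\ge1/(\mathrm e\theta)$, and $Q(\theta)\to1/\mathrm e$ as $\theta\downarrow1$.

For standard normal noise, $h_c\approx1.44\sqrt{n/m}$. As $h$ falls through this value, the limit jumps from about $1.54$ to about $2.58$.

Gradient descent succeeds all the way down to $h_c$.

***Theorem 2:*** Let $\theta<1$. Fix $0<\eta\le1/a$ and $q$ with $1-\eta a(1-\theta)<q<1$. Let $\hat{\mathbf w}_0$ be deterministic with $\|\hat{\mathbf w}_0-\mathbf w_*\|$ bounded. There is $T_0=O(\log(m/n))$ such that, with probability tending to one, the global minimizer $\hat{\mathbf w}$ is unique and
$$\|\hat{\mathbf w}_t-\hat{\mathbf w}\|\le q^{\,t-T_0}\sqrt{n/m}\qquad\text{for all }t\ge T_0 .$$
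Moreover, the smallest eigenvalue of $\nabla^2R(\hat{\mathbf w})$ tends to $a(1-\theta)$ in probability.

Below $h_c$, fast convergence fails for a whole class of algorithms. A *first order method* starts at a deterministic $\hat{\mathbf w}_0$ and selects $\psi_1,\dots,\psi_T\in\mathbb R^m$ in turn. Each $\psi_k$ is a measurable function of $\mathbf y-X\hat{\mathbf w}_0$, of $X^\top\psi_j$ and $XX^\top\psi_j$ for $j<k$, and of independent randomness. The method may output any point of
$$\mathcal A_T=\hat{\mathbf w}_0+\operatorname{span}\{X^\top\psi_1,\dots,X^\top\psi_T\}.$$
This includes gradient descent with arbitrary step sizes, line search, momentum, or a changing bandwidth.

***Theorem 3:*** Let $\theta>1$. There is $c=c(f,\theta)>0$ such that, for every first order method with $T=o(n)$, the following holds with probability tending to one. Every $\mathbf w\in\mathcal A_T$ satisfies
$$R(\mathbf w)\ge\min R+c\,n/m$$
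and lies at distance at least $c\sqrt{n/m}$ from every global minimizer.

The transition comes from the pairwise form of $R$. The $n$ coefficients can imprint a weak oscillation, of wavelength comparable to $h$, on the distribution of the residuals. The criterion rewards this oscillation quadratically, and at $h_c$ the reward overtakes the curvature $a$.

For losses that are sums over single observations, nonconvex landscapes are analyzed in [7], exact high-dimensional errors in [8], [9], and computational barriers caused by irregular noise in [10]. The overfitting studied here is closer to that of projection pursuit [11]. Montanari and Zhou [12] relate that problem to spin glasses and characterize what a class of message passing algorithms can achieve.

Our limiting model, an isotropic random field in a quadratic well, appears in [13]. We use the ground state formula of [14], [15], Lindeberg's method as in [23], and Gaussian conditioning as in [18]. The idea that algorithmic limits arise from removing a shape constraint in the ground state formula is due to [16], [17]. To our knowledge, the threshold and the three theorems are new.

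## II. Preliminaries

Put $\rho=\sqrt{n/m}$. By (A2) and (A3), $h\ge c\rho$ and $nh/\log m\to\infty$. If $\theta>0$, then $h\asymp\rho$. Constants $c,C$ do not depend on $m$ or $n$, and $\mathbf E_m$ denotes the sample average. We use the variable $\mathbf u=\mathbf w_*-\mathbf w$, write $R(\mathbf u)$ for the objective, and set $r(\mathbf u)=\epsilon+\mathbf u^\top\mathbf x$.

Let $\mathcal H$ be the Hilbert space with reproducing kernel $K_h(x-y)$, so that
$$\|\varphi\|_{\mathcal H}^2=\frac1{2\pi}\int|\hat\varphi(\omega)|^2\mathrm e^{h^2\omega^2/2}d\omega .$$
Every $\varphi$ in its unit ball $\mathcal B$ satisfies
$$\|\varphi^{(j)}\|_2\le C_jh^{-j},\qquad\|\varphi^{(j)}\|_\infty\le C_jh^{-j-1/2},\qquad\|\varphi'\|_2^2\le\frac2{\mathrm eh^2}.\tag1$$
Let $S_\varphi$ be the image of the measure $|\hat\varphi|^2d\omega/2\pi$ under $s=h^2\omega^2$. Then $\int\mathrm e^{s/2}dS_\varphi\le1$.

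Set $k(x)=K_h(\cdot-x)$ and $Z(\mathbf u)=(\mathbf E_m-\mathbf E)k(r(\mathbf u))\in\mathcal H$. Write $f_{[v]}$ for the convolution of $f$ with $N(0,v)$. Since $R=-\frac12\|\mathbf E_mk(r)\|^2$,
$$R(\mathbf u)=R_0(\mathbf u)-L(\mathbf u)-\tfrac12\|Z(\mathbf u)\|^2,\tag2$$
where
$$R_0(\mathbf u)=-\frac1{4\pi}\int|\hat f|^2\mathrm e^{-(h^2/2+\|\mathbf u\|^2)\omega^2}d\omega,\qquad L(\mathbf u)=(\mathbf E_m-\mathbf E)f_{[h^2+\|\mathbf u\|^2]}(r(\mathbf u)).$$
Differentiation gives, on bounded sets,
$$\nabla R_0(\mathbf u)=\alpha(\|\mathbf u\|^2)\mathbf u,\qquad\nabla^2R_0(\mathbf u)=aI+O(h^2+\|\mathbf u\|^2).\tag3$$
The function $\alpha$ is uniformly Lipschitz, and $c\le\alpha\le a$ on bounded sets.

We use Talagrand's inequality in the following form [19]. Let $Y=\sup_F(\mathbf E_m-\mathbf E)F$ over a separable class of functions bounded by $b_0$, with variances at most $v_0$. With probability at least $1-2\mathrm e^{-\nu}$,
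$$|Y-\mathbf EY|\le C\sqrt{(v_0+b_0\mathbf EY)\nu/m}+Cb_0\nu/m.\tag4$$

For $\ell\in\{h,1\}$, let $\mathcal W_\ell$ be the unit ball of the norm $(\|\varphi\|_2^2+\ell^2\|\varphi'\|_2^2)^{1/2}$. The associated reproducing kernel is $\mathrm e^{-|x-y|/\ell}/(2\ell)$. Hence its members satisfy $\|\varphi\|_\infty\le\ell^{-1/2}$ and $|\varphi(x)-\varphi(y)|\le|x-y|^{1/2}/\ell$.

***Lemma 4:*** Let $|b(\epsilon,\mathbf x)|\le\beta(\epsilon)\le1$, let $\mathbf u_0$ be deterministic, and let $0\le\Delta\le C$. With probability at least $1-C\mathrm e^{-n}$,
$$\big|(\mathbf E_m-\mathbf E)\,b\,\varphi(r(\mathbf u))(\mathbf v^\top\mathbf x)^j\big|\le C\rho\sqrt{\|\beta^2f\|_\infty\log(2+\Delta/\ell)}+o(\rho)$$
for all $\varphi\in\mathcal W_\ell$, $\|\mathbf u-\mathbf u_0\|\le\Delta$, $\|\mathbf v\|\le1$, and $j\in\{0,1,2\}$.

*Proof:* We use only $\rho\to0$, $c\rho\le h\le1$, and $nh\to\infty$. By the Gaussian norm bound and a union bound, we may assume that $\|X\|\le3\sqrt m$ and that every submatrix of $n$ rows has squared norm at most $Cn\log(1/\rho)$.

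Take $N^2=C'\log(1/\rho)$ with $C'$ large. For each $\mathbf v$, fewer than $n$ indices have $|\mathbf v^\top\mathbf x_i|>N$. Clipping $\mathbf v^\top\mathbf x$ to $[-N,N]$ therefore changes both the average and the expectation by $O(\ell^{-1/2}\rho^2\log(1/\rho))=o(\rho)$.

The clipped functions are bounded by $N^2\ell^{-1/2}$. Give the parameters the metric $d=\|\mathbf u-\mathbf u'\|/\ell+\|\mathbf v-\mathbf v'\|$. Integrate over $\epsilon$ first and use $\|\varphi(\cdot+y)-\varphi\|_2\le|y|/\ell$. This bounds the second moments by $C\|\beta^2f\|_\infty$, and those of increments by $C\|\beta^2f\|_\infty d^2$.

Now chain along $2^{-k}$-nets, from $k=0$ until $2^{-k}\le\rho^6$. At a fixed link of level $k$, the supremum over $\varphi$ is the norm of an average of independent centered Hilbert space vectors. Its mean is at most $C2^{-k/2}(m\ell)^{-1/2}$. Apply (4) with $\nu_k=Cn(k+\log(2+\Delta/\ell))$, which allows a union bound over all links. Level $k$ then contributes at most
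$$C\Big(2^{-k/2}(m\ell)^{-1/2}+2^{-k}\sqrt{\|\beta^2f\|_\infty\nu_k/m}+N^2\ell^{-1/2}\nu_k/m\Big).$$
The first and third terms sum to $o(\rho)$, and the middle terms give the stated bound. The remainder at the finest level is $o(\rho)$, by the Hölder estimate on $\mathcal W_\ell$ and the bound on $\|X\|$. ■

By (1), $h^j\varphi^{(j)}\in C\mathcal W_h$ for $\varphi\in\mathcal B$. Also $f_{[v]}^{(j)}\in C\mathcal W_1$ for $j\le4$, and $\partial_vf_{[v]}=f_{[v]}''/2$. Lemma 4 thus gives, with probability at least $1-C\mathrm e^{-n}$,
$$\sup_{\|\mathbf u-\mathbf u_0\|\le\Delta}\|D^jZ(\mathbf u)\|\le C\rho h^{-j}\sqrt{\log(2+\Delta/h)},\qquad j=0,1,2,\tag5$$
$$\|\nabla L\|+\|\nabla^2L\|\le C\rho\quad\text{on a fixed bounded set}.\tag6$$

The next lemma shows that $\mathrm e^{o(n)}$ test functions suffice to measure $Z$.

***Lemma 5:*** Fix $\delta>0$ and $C_0$. There is a deterministic set $\Phi\subset\mathcal B$ with $\log|\Phi|=O(1/h)$ such that, with probability tending to one,
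$$\|Z(\mathbf u)\|\le\max_{\varphi\in\Phi}\langle\varphi,Z(\mathbf u)\rangle+C\delta\rho\qquad\text{for all }\|\mathbf u\|\le C_0\rho .$$

*Proof:* Choose $J$ with $f\le\delta^2$ outside $[-J,J]$. Let $\kappa$ be a smooth cutoff equal to one on $[-J-1,J+1]$ and supported in $[-J-2,J+2]$. By (1), truncating the Fourier series of $\kappa\varphi$ at frequency $C/(\delta h)$ causes an error in $\delta\mathcal W_h$. A volume bound in dimension $O(1/h)$ gives a set $\Phi$ of the stated size such that each $\varphi\in\mathcal B$ has some $\varphi_0\in\Phi$ with $\kappa(\varphi-\varphi_0)\in C\delta\mathcal W_h$.

By Lemma 4, this part of $\varphi-\varphi_0$ contributes at most $C\delta\rho$. The part $(1-\kappa)(\varphi-\varphi_0)$, with weight $b=1_{|\epsilon|>J}$, obeys the same bound. On $|\epsilon|\le J$ that part is at most $Ch^{-1/2}(\mathbf u^\top\mathbf x)^2$ in absolute value, and so contributes $o(\rho)$. ■

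We shall evaluate $Z$ at points that depend on the sample. Fix a unit vector $\mathbf e$ and let $\mathbf x^\perp$ be the component of $\mathbf x$ orthogonal to it. Call $b=b(\epsilon,\mathbf e^\top\mathbf x)$ *regular* if $|b|+|\partial_\epsilon b|\le C$, and put $\mathbf v_b=\mathbf E_m[b\,\mathbf x^\perp]$.

***Lemma 6:*** Let $b$ be regular, $\tau$ deterministic, and $C_0$ fixed. On an enlarged probability space there are a copy $\tilde Z$ of $Z$ and a vector $\tilde{\mathbf v}$ independent of $\tilde Z$ such that, with probability at least $1-C\mathrm e^{-cn}$,
$$\|\tilde{\mathbf v}\|\le C\rho,\qquad\|\mathbf v_b-\tilde{\mathbf v}\|=o(\rho),\qquad\sup_{\|\mathbf v\|\le C_0\rho}\|(Z-\tilde Z)(\tau\mathbf e+\mathbf v)\|=o(\rho).$$

*Proof:* Hoeffding's inequality gives $\mathbf E_mb^2=\mathbf Eb^2+O(\rho)$. If $\mathbf Eb^2\le h^{1/10}$, take $\tilde Z=Z$ and $\tilde{\mathbf v}=0$.

Otherwise let $\mathbf b=(b_i)_{i\le m}$, $\mathbf p=\mathbf b/\|\mathbf b\|$, and $\gamma=\sum_ip_i\mathbf x_i^\perp$. The vector $\gamma$ is standard Gaussian on $\mathbf e^\perp$. With an independent copy $\gamma'$, set $\tilde X=X+\mathbf p(\gamma'-\gamma)^\top$. The noise vector and $\tilde X$ have the original joint law and are independent of $\gamma$. Define $\tilde Z$ from them, and let $\tilde{\mathbf v}=(\mathbf Eb^2/m)^{1/2}\gamma$. The first two claims follow from $\mathbf v_b=\|\mathbf b\|\gamma/m$.

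At $\tau\mathbf e+\mathbf v$, the residuals satisfy $r_i=\tilde r_i+\lambda b_i$, where
$$|\lambda|=|(\gamma-\gamma')^\top\mathbf v|/\|\mathbf b\|\le C\rho^2h^{-1/20}.$$
Therefore
$$Z-\tilde Z=\lambda\mathbf E_m[b\,k'(\tilde r)]+O(\lambda^2h^{-5/2}).$$
Integration by parts in $\epsilon$ gives $\|\mathbf E[b\,k'(\tilde r)]\|\le C$. Lemma 4 bounds the centered part by $C\rho/h$. Thus $\|Z-\tilde Z\|=O(\rho^{7/5})$. ■

***Lemma 7:***

(a) $\Lambda$ is continuous and concave, $\Lambda(z)\le z$, and equality holds exactly for $z\le1/2$.

(b) $\Lambda(z)=\sup_{s>0}\inf_{\chi\in\mathcal C}\frac12\mathrm e^{1-s/2}A_s(\chi)B_z(\chi)$.

(c) For $\theta\ne1$, the maximizer $z_\theta$ is unique. It is zero if $\theta<1$, is at least $1/2$ if $\theta>1$, and tends to $1/2$ as $\theta\downarrow1$.

(d) If $\theta>1$, there is a continuous nondecreasing $\chi:(0,\infty)\to(0,1]$, not required to be concave, with
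$$\theta M(\chi)\le1\qquad\text{and}\qquad\int_0^\infty(1/\chi-1)<\Psi(\theta).$$

*Proof:* Members of $\mathcal C$ are positive mixtures of $1$, $y$, and the functions $\min(y,c)$. For these, $A_s$ equals $s$, $1$, and $1-\mathrm e^{-sc}$, respectively. Hence $A_s(\chi)$ is concave in $s$.

For any nondecreasing $\chi$, the ratio $A_s(\chi)/s$ is nonincreasing, so only $s\le2$ matters in $M$. If $\chi\in\mathcal C$ is bounded, the maximizing $s$ exists. It is unique, since between two maximizers log-concavity would force $A_s=C\mathrm e^{s/2}$. First variations of $M$ can therefore be computed with $s$ held at this maximizer.

(a) Each $B_z(\chi)$ is concave in $z$. The choices $\chi=1$ and $\chi=1+y$ give $0\le\Lambda(z)\le\min\{z,C\log(1+z)\}$. Concavity and continuity follow.

Let $V$ be exponential with mean $1/2$ and $U$ uniform on $[0,1/2]$. The inequality $(1-\mathrm e^{-2c})/2\ge c-c^2$ shows that $\mathbf E\min(V,c)\ge\mathbf E\min(U,c)$ for $c\le1/2$, and hence for all $c$. By Jensen's inequality,
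$$M(\chi)\ge\tfrac12A_2(\chi)=\mathbf E\chi(V)\ge\mathbf E\chi(U)\ge\frac1{2B_{1/2}(\chi)}.$$
Thus $\Lambda(z)=z$ on $[0,1/2]$. For $z>1/2$, take $\chi=1+\delta\min(y,c)$. The derivative of $\log(MB_z)$ at $\delta=0$ is $-c^2+c^2/(2z)+O(c^3)$, which is negative for small $c$.

(b) By truncation and scaling, $\Lambda(z)$ is the infimum of $M$ over the convex set of bounded $\chi\in\mathcal C$ with $B_z(\chi)\le1$. The function $\mathrm e^{-s/2}A_s(\chi)$ is linear in $\chi$, and is continuous and quasiconcave in $s\in[0,2]$. Sion's minimax theorem gives the claim.

(c) All assertions except uniqueness for $\theta>1$ follow from (a) and the logarithmic bound. So let $\theta>1$, in which case $\Psi=\Psi(\theta)>0$.

The function $B_z(\chi)-z$ is concave in $z$ and convex in $\chi$. Apply the minimax theorem on $z\in[0,j]$ and $\{\chi\in\mathcal C:\theta M(\chi)\le1,\ B_1(\chi)<\infty\}$. It gives $\chi_j$ in this set with $B_z(\chi_j)-z\le\Psi+1/j$ for $z\le j$. The constraint implies $\chi_j(y)\le C(1+y)$. By Helly's theorem and Fatou's lemma, a limit $\chi\in\mathcal C$ has $\theta M(\chi)\le1$ and $B_z(\chi)-z\le\Psi$ for all $z$. Replacing $\chi$ by $\min(\chi,1)$, we obtain $\int_0^\infty(1/\chi-1)\le\Psi$.

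For any maximizer $z$,
$$\theta\Lambda(z)\le\theta M(\chi)B_z(\chi)\le B_z(\chi)\le z+\Psi=\theta\Lambda(z).$$
Equality holds throughout. So $\chi$ minimizes $MB_z$, equals one on $[z,\infty)$, and satisfies $\int_0^\infty(1/\chi-1)=\Psi$.

Let $s_*$ be the maximizer in $M(\chi)$. For the dilated function $\chi(\lambda\,\cdot)$, the product $MB_z$ equals $B_{\lambda z}(\chi)\sup_s\frac12\mathrm e^{1-\lambda s/2}A_s(\chi)$. Stationarity at $\lambda=1$ gives $2z=s_*(z+\Psi)$. Since $s_*\Psi>0$, this determines $z$.

(d) The function $\chi$ just found is not constant. Hence $\chi<1$ and $\chi'\ge c>0$ on some compact interval in $(0,\infty)$. On that interval $\chi^{-2}$ and $\mathrm e^{-s_*y}$ are linearly independent, because $\mathrm e^{s_*y/2}$ is strictly convex. Choose a smooth $\pi$ supported there with $\int\pi\,\mathrm e^{-s_*y}<0<\int\pi\chi^{-2}$. For small $\delta>0$, the function $\chi+\delta\pi$ has the required properties. ■

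## III. The Largest Fluctuation on a Sphere

We recall the ground state formula for spherical spin glasses [14], [15]. Let $\xi$ be an entire power series with nonnegative coefficients. Let $H$ be a centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\xi(\mathbf v^\top\mathbf v')$. Then
$$\frac{\mathbf E\max H}{\sqrt n}\longrightarrow\frac12\inf_\phi\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\Big\},\tag7$$
where $\phi$ is positive, nonincreasing, and concave on $[0,1]$. The references use a deterministic external field in place of the linear term of $\xi$. The two versions agree by rotation invariance, and the constant term does not affect $\mathbf E\max H$.

For a finite measure $S$ on $[0,\infty)$, let $H_S$ be the centered Gaussian field on $\{\|\mathbf v\|^2=z\}$ with covariance $\int\mathrm e^{-s\|\mathbf v-\mathbf v'\|^2/2}dS$. If $S$ has compact support, (7) applies with $\xi(q)=\int\mathrm e^{-sz(1-q)}dS$. Substitute $\chi(z(1-q))=\phi(q)$, extend $\chi$ as a constant beyond $z$, and optimize over its scale. This gives
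$$\frac1n(\mathbf E\max H_S)^2\longrightarrow\inf_{\chi\in\mathcal C}B_z(\chi)\int A_s(\chi)\,dS.\tag8$$

***Proposition 8:*** Let $\theta>0$, fix $z\ge0$, and let $\mathbf u_0=O(\rho)$ be deterministic. Then
$$\max_{\|\mathbf v\|^2=z}\|Z(\mathbf u_0+h\mathbf v)\|^2=ah^2\theta\Lambda(z)+o_P(\rho^2).$$

*Proof:* The case $z=0$ follows from $\mathbf E\|Z(\mathbf u_0)\|^2\le C/(mh)$. Let $z>0$ and put $\Gamma=2\|f\|_\infty\Lambda(z)/\mathrm e$, so that $ah^2\theta\Lambda(z)\sim\rho^2\Gamma$.

Take a $\delta$-net $\mathcal V$ of the sphere with $\log|\mathcal V|\le C_\delta n$. By (5), restricting to $\mathcal V$ changes $\max\|Z\|$ by at most $C\delta\rho$. For $\varphi\in\mathcal B$, let
$$Y_\varphi=\max_{\mathbf v\in\mathcal V}\langle\varphi,Z(\mathbf u_0+h\mathbf v)\rangle .$$
Let $G_\varphi$ be the centered Gaussian field with the covariance of $\varphi(r(\mathbf u_0+h\mathbf v))$.

*Step 1: Gaussian replacement.* Let $U_i(\mathbf v)$ be the centered value of $\varphi(r_i(\mathbf u_0+h\mathbf v))$. For fixed $\beta>0$, put $\lambda=\beta\rho$ and consider
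$$\log\sum_{\mathbf v\in\mathcal V}\exp\Big(\lambda\sum_iU_i(\mathbf v)\Big).$$
Replace the $U_i$ one at a time by independent copies of $G_\varphi$. Inserting one summand $U$ adds $\log\langle\mathrm e^{\lambda U}\rangle$, where $\langle\cdot\rangle$ is a probability average over $\mathcal V$ that is independent of $U$.

The terms of order one and two in $\lambda$ have the same expectation for the two choices of $U$. By Taylor's theorem, Jensen's inequality, and Chebyshev's association inequality, the remainder is at most
$$C\lambda^3\langle|U|^3\mathrm e^{\lambda|U|}\rangle\langle\mathrm e^{\lambda|U|}\rangle\le C\lambda^3\langle|U|^3\mathrm e^{2\lambda|U|}\rangle .$$
Since $|U_i|\le Ch^{-1/2}$ and $\mathbf EU_i^2\le C$, its mean is $O(\lambda^3h^{-1/2})$ for both choices. The total error is $O(m\lambda^3h^{-1/2})=o(n)$. Divide by $\beta n$ and let $\beta\to\infty$. Uniformly in $\varphi$,
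$$\rho^{-1}\mathbf EY_\varphi=n^{-1/2}\mathbf E\max_{\mathcal V}G_\varphi+o(1).$$

*Step 2: Upper bound.* Integrating over $\epsilon$ and using Plancherel's identity gives
$$\mathbf E\big(G_\varphi(\mathbf v)-G_\varphi(\mathbf v')\big)^2\le2\|f\|_\infty\int\big(1-\mathrm e^{-s\|\mathbf v-\mathbf v'\|^2/2}\big)dS_\varphi .$$
By the Sudakov–Fernique inequality, $\mathbf E\max_{\mathcal V}G_\varphi\le\|f\|_\infty^{1/2}\mathbf E\max_{\mathcal V}H_{S_\varphi}$.

Changing all increment variances of a centered Gaussian field by at most $\delta'$ changes its expected maximum on $\mathcal V$ by at most $\sqrt{\delta'\log|\mathcal V|}$ [20]. For measures with $\int\mathrm e^{s/2}dS\le1$, the increment variances form a bounded equicontinuous family of functions of the distance. They are all approximated within $\delta'$ by those of finitely many compactly supported measures obeying the same constraint. For each of these, the right side of (8) is at most $2\Lambda(z)/\mathrm e$. Letting $\delta'\to0$, we obtain
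$$\sup_{\varphi\in\mathcal B}\mathbf EY_\varphi\le\rho(\sqrt\Gamma+o(1)).$$

*Step 3: Lower bound.* Fix $s>0$ and a real Schwartz function $\zeta$ with $\|\zeta\|_2=1$ and $\hat\zeta$ compactly supported. The function
$$\varphi(x)=\sqrt2\,\mathrm e^{-s/4}\zeta(x)\cos(\sqrt s\,x/h)$$
has $\|\varphi\|_{\mathcal H}\to1$, so we may normalize it. By the Riemann–Lebesgue lemma, the covariance of $G_\varphi$ equals
$$\Big(\int\zeta^2f\Big)\mathrm e^{-s/2}\mathrm e^{-s\|\mathbf v-\mathbf v'\|^2/2}+o(1)$$
uniformly on the sphere.

By translating and dilating $\zeta$, we can bring $\int\zeta^2f$ arbitrarily close to $\|f\|_\infty$. Apply (8) to the point mass of weight $\mathrm e^{-s/2}$ at $s$, with $s$ nearly optimal in Lemma 7(b). By Dudley's bound [21], passing from the sphere to $\mathcal V$ loses $O(\delta\sqrt{n\log(1/\delta)})$. Hence $\liminf\mathbf EY_\varphi/\rho$ can be made arbitrarily close to $\sqrt\Gamma$ by taking $\delta$ small.

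*Step 4: Concentration.* Let $\Phi$ be the set from Lemma 5, together with the function from Step 3. Apply (4) with $\nu=\log|\Phi|+\sqrt n=o(n)$. This gives $\max_\Phi|Y_\varphi-\mathbf EY_\varphi|=o_P(\rho)$. Letting $\delta\to0$ completes the proof. ■

## IV. Error of the Global Minimizer

Define
$$\mathbf u^\circ=a^{-1}\mathbf E_m[f'(\epsilon)\mathbf x].$$
Conditioning on the noise shows that $\|\mathbf u^\circ\|^2=\rho^2\sigma^2/a^2+o_P(\rho^2)$.

***Lemma 9:*** There is $C_1$ such that, with probability tending to one, $R(\mathbf u)\ge R(0)+\rho^2$ whenever $\|\mathbf u\|\ge C_1\rho$. Uniformly on any ball $\|\mathbf u\|\le C\rho$,
$$R(\mathbf u)=R_*+\frac a2\|\mathbf u-\mathbf u^\circ\|^2-\frac12\|Z(\mathbf u)\|^2+o_P(\rho^2),\tag9$$
where $R_*=R_0(0)-L(0)-\frac a2\|\mathbf u^\circ\|^2$.

*Proof:* The events $\{r(\mathbf u)\in I\}$, with $I$ an interval of length $h$, form a class of VC dimension $O(n)$. Each has probability at most $h/\|\mathbf u\|$. By the relative VC inequality [22], their sample frequencies are all at most $2h/\|\mathbf u\|+C\rho^2\log(1/\rho)$ with probability tending to one. Hence
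$$-2R(\mathbf u)\le\sup_y\mathbf E_mK_h(r(\mathbf u)-y)\le C/\|\mathbf u\|+o(1).$$
Since $-2R(0)\to\int f^2>0$ in probability, the first claim holds outside a fixed ball.

Inside that ball, use (3), (6), and (5) at dyadic radii to get
$$R(\mathbf u)-R(0)\ge c\|\mathbf u\|^2-C\rho\|\mathbf u\|-C\rho^2\log(2+\|\mathbf u\|/h).$$
As $h\ge c\rho$, the first claim follows. The expansion (9) follows from (2), (3), (6), and $\nabla L(0)=a\mathbf u^\circ+o_P(\rho)$. ■

*Proof of Theorem 1:* By Lemma 9, minimizers $\hat{\mathbf u}$ exist and have norm at most $C_1\rho$. If $\theta=0$, then (5) gives $\|Z(\mathbf u)\|\le\|Z(0)\|+C\rho^2/h=o_P(\rho)$ for $\|\mathbf u\|\le C\rho$. In that case (9) yields $\hat{\mathbf u}=\mathbf u^\circ+o_P(\rho)$, as required.

Let $\theta>0$. Apply Lemma 6 with $b=f'(\epsilon)/a$ and $\tau=0$, noting that $\mathbf v_b=\mathbf u^\circ+o_P(\rho)$. Conditionally on $\tilde{\mathbf v}$, apply Proposition 8 to $\tilde Z$ with center $\lambda\tilde{\mathbf v}$. We obtain
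$$\max_{\|\mathbf v\|^2=z}\|Z(\lambda\mathbf u^\circ+h\mathbf v)\|^2=ah^2\theta\Lambda(z)+o_P(\rho^2).\tag{10}$$
By (5), this is uniform for $(\lambda,z)$ in bounded sets.

Taking $\lambda=1$ in (10) and using (9) gives
$$\min R=R_*-\tfrac12ah^2\Psi(\theta)+o_P(\rho^2).\tag{11}$$
Now write $\hat{\mathbf u}=\lambda\mathbf u^\circ+h\mathbf v$ with $\mathbf v\perp\mathbf u^\circ$. By (9) and (10),
$$R(\hat{\mathbf u})-R_*\ge\frac a2(\lambda-1)^2\|\mathbf u^\circ\|^2-\frac{ah^2}2\Big(\theta\Lambda(\|\mathbf v\|^2)-\|\mathbf v\|^2\Big)-o_P(\rho^2).$$
Comparison with (11), together with Lemma 7(c), shows that $\lambda\to1$ and $\|\mathbf v\|^2\to z_\theta$ in probability. Therefore
$$\|\hat{\mathbf u}\|^2=\rho^2\sigma^2/a^2+h^2z_\theta+o_P(\rho^2).$$
Finally, $h^2/\rho^2\to2\|f\|_\infty/(\mathrm ea\theta)$, and the properties of $Q$ follow from Lemma 7(c). ■

The proof also shows that, for $\theta<1$, every global minimizer satisfies
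$$\hat{\mathbf u}=\mathbf u^\circ+o_P(\rho).\tag{12}$$

## V. Convergence Above the Critical Bandwidth

The uniform bound (5) loses constants and cannot reach the threshold. We instead bound the curvature sharply in a thin tube around an explicit path, and show that gradient descent stays in that tube.

***Lemma 10:*** Uniformly over deterministic $\mathbf u_0$, with probability $1-o(1/\log m)$,
$$\|Z(\mathbf u_0)\|=o(\rho),\qquad\|DZ(\mathbf u_0)\|^2\le a\theta+o(1).$$

*Proof:* The second moment of $Z(\mathbf u_0)$ is at most $C\rho^2/(nh)$. That of its derivative along the unit vector in the direction of $\mathbf u_0$ is at most $C/(nh)$. Markov's inequality handles both, since $nh/\log m\to\infty$.

On $\mathbf u_0^\perp$, the derivative is $m^{-1}\mathsf KX$, where $\mathsf K\mathbf c=\sum_ic_ik'(r_i(\mathbf u_0))$. The restriction of $X$ to this subspace is independent of $\mathsf K$. Chevet's inequality and Gaussian concentration [21] bound the norm of the restriction of $\mathsf KX$ by
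$$\|\mathsf K\|(\sqrt n+n^{1/4})+\|\mathsf K\|_{\rm HS},$$
except with probability $\mathrm e^{-\sqrt n/2}$.

We have $\|\mathsf K\|_{\rm HS}/m\le C(mh^3)^{-1/2}=o(1)$. Also $\mathsf K\mathsf K^*/m=\mathbf E_m[k'\otimes k']$. By (1), its mean has operator norm at most $2\|f\|_\infty/(\mathrm eh^2)$. Its Hilbert–Schmidt variance is at most $C/(mh^6)=O(h^{-4}/n)$. Since $2\|f\|_\infty\rho^2/(\mathrm eh^2)\to a\theta$, the claim follows. ■

***Lemma 11:*** Let $b$ be regular, $\tau$ deterministic, $\bar{\mathbf u}=\tau\mathbf e+\mathbf v_b$, and $N=\frac12\|Z\|^2$. Fix $0<\delta<1$. With probability $1-o(1/\log m)$, we have $\|Z(\bar{\mathbf u})\|+\|\nabla N(\bar{\mathbf u})\|=o(\rho)$ and
$$-C\delta I\preceq\nabla^2N(\mathbf u)\preceq(a\theta+C\delta)I\qquad\text{for }\|\mathbf u-\bar{\mathbf u}\|\le\delta\rho .$$

*Proof:* Within distance $O(\rho)$ of $\tau\mathbf e$, (5) gives $\|DZ\|\le C$ and $\|D^2Z\|\le C/\rho$. The same bounds hold for $\tilde Z$. Apply Lemma 10 to $\tilde Z$ at $\tau\mathbf e+\tilde{\mathbf v}$, expand by Taylor's theorem, and return to $Z$ by Lemma 6. For $\|\mathbf v\|\le\rho$ this yields
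$$\|Z(\bar{\mathbf u}+\mathbf v)\|\le\sqrt{a\theta}\,\|\mathbf v\|+C\|\mathbf v\|^2/\rho+o(\rho).$$
Taking $\mathbf v=0$ proves the first claim. Taking $\|\mathbf v\|=\delta\rho$ shows that $\|DZ(\bar{\mathbf u})\|\le\sqrt{a\theta}+C\delta$.

Consequently $\|Z\|\le C\delta\rho$ and $\|DZ\|\le\sqrt{a\theta}+C\delta$ throughout the ball. Now use $\nabla^2N=DZ^*DZ+\langle Z,D^2Z\rangle$. ■

*Proof of Theorem 2:* Let $\mathbf u_t=\mathbf w_*-\hat{\mathbf w}_t$ and write $\mathbf u_0=\tau_0\mathbf e$ with $\tau_0\ge0$. Starting from $b_0=0$, and with $\alpha_t=\alpha(\tau_t^2)$, define
$$\tau_{t+1}=(1-\eta\alpha_t)\tau_t,\qquad b_{t+1}=(1-\eta\alpha_t)b_t+\eta f'_{[h^2+\tau_t^2]}(\epsilon+\tau_t\mathbf e^\top\mathbf x).$$
Put $\bar{\mathbf u}_t=\tau_t\mathbf e+\mathbf v_{b_t}$.

Since $0\le1-\eta\alpha_t\le1-c$, the numbers $\tau_t$ decay geometrically and the $b_t$ are uniformly regular. Choose $T_0=\lceil C\log(1/\rho)\rceil$ so that $\tau_{T_0}=o(\rho)$. The $L^2$ distance from $b_t$ to $f'(\epsilon)/a$ contracts at each step, up to an error $O(\tau_t+h)$. Hence
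$$\bar{\mathbf u}_{T_0}=\mathbf u^\circ+o_P(\rho).\tag{13}$$

As $T_0=O(\log m)$, Lemma 11 holds simultaneously at all $\bar{\mathbf u}_t$ with $t\le T_0$. Because $\mathbf v_{b_t}\perp\mathbf e$, (3) and (6) give
$$\nabla R_0(\bar{\mathbf u}_t)=\alpha_t\bar{\mathbf u}_t+O(\rho^2),\qquad\nabla L(\bar{\mathbf u}_t)=\nabla L(\tau_t\mathbf e)+O(\rho^2).$$
The component of $\nabla L(\tau_t\mathbf e)$ along $\mathbf e$ is centered with variance $O(1/m)$. Its orthogonal component is $\mathbf E_m[f'_{[h^2+\tau_t^2]}(r(\tau_t\mathbf e))\mathbf x^\perp]$. Thus, uniformly in $t<T_0$,
$$\bar{\mathbf u}_{t+1}=\bar{\mathbf u}_t-\eta\nabla R(\bar{\mathbf u}_t)+o_P(\rho).\tag{14}$$

On the ball of radius $\delta\rho$ around $\bar{\mathbf u}_t$, the Hessian of $R$ is bounded. There is a constant $t_1=t_1(\delta)$ such that for $t_1\le t\le T_0$ its spectrum lies in
$$[\,a(1-\theta)-C\delta,\ a+C\delta\,].$$
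For small $\delta$, the function $R$ is strongly convex on these later balls, and $\|I-\eta\nabla^2R\|\le q$ there.

Let $d_t=\|\mathbf u_t-\bar{\mathbf u}_t\|$, so that $d_0=0$. As long as $d_t\le\delta\rho$, (14) gives
$$d_{t+1}\le Cd_t+o_P(\rho)\quad(t<t_1),\qquad d_{t+1}\le qd_t+o_P(\rho)\quad(t\ge t_1).$$
By induction, $\max_{t\le T_0}d_t=o_P(\rho)$.

By (12) and (13), the iterate $\mathbf u_{T_0}$ and all global minimizers lie within $o_P(\rho)$ of $\bar{\mathbf u}_{T_0}$. Strong convexity makes the minimizer unique. The gradient step contracts the ball of radius $\delta\rho/2$ around it by the factor $q$, which proves the convergence bound.

It remains to identify the smallest eigenvalue. For $\theta=0$, let $\delta\to0$ in the spectral bound. For $\theta>0$, use (10) with $\lambda=1$ and $0<z\le1/2$. Taylor's theorem gives $\|DZ(\mathbf u^\circ)\|\ge\sqrt{a\theta}-C\sqrt z-o_P(1)$. Letting $z\to0$ and using the upper bound from the proof of Lemma 11, we get $\|DZ(\hat{\mathbf u})\|^2\to a\theta$. The result follows from $\nabla^2R(\hat{\mathbf u})=aI-DZ(\hat{\mathbf u})^*DZ(\hat{\mathbf u})+o_P(1)$. ■

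## VI. Lower Bound Below the Critical Bandwidth

A first order method must choose each direction before it sees how that direction moves the residuals. This constraint leads to a bound that holds for every nondecreasing $\chi$, concave or not. Lemma 7(d) then supplies a strict gap.

*Proof of Theorem 3:* By adding steps, we may assume $Th\to\infty$ while keeping $T=o(n)$. By Lemma 9, it suffices to treat $\|\mathbf u\|\le C_1\rho$.

*Step 1: Revealing the design.* Let $\mathbf e_0$ be a unit vector whose span contains $\mathbf w_*-\hat{\mathbf w}_0$. Reveal the noise, the randomness of the method, and $\mathbf g_0=X\mathbf e_0$.

At step $k$, orthonormalize $\psi_k$ against the earlier vectors to get $\mathbf p_k$, choosing any new unit direction if necessary. Let $\Pi_k$ be the projection onto the span of $\mathbf p_1,\dots,\mathbf p_k$. Reveal $X^\top\mathbf p_k$, and let $\gamma_k$ be its component orthogonal to $\mathbf e_0,\dots,\mathbf e_{k-1}$. Set $\mathbf e_k=\gamma_k/\|\gamma_k\|$ and reveal $X\mathbf e_k$. The revealed information determines $\psi_{k+1}$.

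At each stage, the unrevealed block of $X$ is conditionally standard Gaussian. Also $\mathbf p_j^\top X\mathbf e_k=0$ for $j<k$. After adding independent Gaussian coordinates in the range of $\Pi_k$, we can write
$$X\mathbf e_k=\|\gamma_k\|\mathbf p_k+(I-\Pi_k)\mathbf g_k .$$
Here $\mathbf g_k\sim N(0,I_m)$ is independent of the information $\mathcal F_{k-1}$ available before step $k$, and $\Pi_k$ is $\mathcal F_{k-1}$-measurable.

Uniformly in $k$, we have $\|\gamma_k\|=\sqrt n(1+o_P(1))$. The triangular array $(\mathbf p_j^\top\mathbf g_k)_{1\le j\le k\le T}$ has independent standard normal entries, so its operator norm is $O_P(\sqrt T)=o_P(\sqrt n)$.

Every point of $\mathcal A_T$ corresponds to some $\mathbf u=\sum_{k=0}^Tc_k\mathbf e_k$. With $G=[\mathbf g_0,\dots,\mathbf g_T]$, we obtain, uniformly for $\|\mathbf c\|\le C_1\rho$,
$$X\mathbf u=G\mathbf c+\mathbf d,\qquad\mathbf d=\sqrt n\sum_{k=1}^Tc_k\mathbf p_k+o_P(\sqrt n\rho).\tag{15}$$

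*Step 2: What is predictable at step $k$.* Take $\Phi$ from Lemma 5. For $\varphi\in\Phi$ and $0\le\lambda\le C\rho$, define, with functions applied coordinatewise to the noise vector $\boldsymbol\epsilon$,
$$W=f'(\boldsymbol\epsilon)+\lambda\varphi'(\boldsymbol\epsilon+G\mathbf c),\qquad z_k=h^{-2}\sum_{j\ge k}c_j^2 .$$
We claim that, uniformly in $k,\varphi,\lambda,\mathbf c$, we have $\|W\|^2/m=O_P(1)$ and
$$\frac{\|\Pi_kW\|^2}m\le\sigma^2+\frac{\lambda^2\|f\|_\infty}{h^2}\int s\,\mathrm e^{-sz_k}dS_\varphi+o_P(1).\tag{16}$$

First fix the parameters. Put $W_k=\mathbf E[W\mid\mathcal F_{k-1}]$ and $\nu=n\log(1/\rho)$. The coordinates of $W-W_k$ are conditionally independent, centered, and bounded by $Ch^{-1/2}$. Hoeffding's inequality and a net of the unit sphere in the range of $\Pi_k$ give
$$\|\Pi_k(W-W_k)\|^2\le C(T+\nu)/h=o(m),$$
except with probability $2\mathrm e^{-\nu}$.

In $W_k$, the function $\varphi'$ is convolved with $N(0,h^2z_k)$. By Plancherel's identity, the mean square of a coordinate of $W_k$ is at most the first two terms on the right of (16), plus a cross term. Integration by parts bounds the cross term by $2\lambda\|(ff')'\|_2=o(1)$.

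The squared coordinates of $W_k$ are independent, and their bounds and variances are $O(1/h)$. By Bernstein's inequality, their average is within $o(1)$ of its mean, except with probability $2\mathrm e^{-\nu}$. The same argument applies to $W$.

Finally, take a union bound over $k$, $\Phi$, and a $\rho^4$-net for $(\mathbf c,\lambda)$. The logarithm of the number of choices is $o(\nu)$. The estimates extend off the net by (1) and $\|G\|\le3\sqrt m$. This proves the claim.

*Step 3: Linearization.* Given $\mathbf u$, take $\lambda=\|Z(\mathbf u)\|$ and choose $\varphi\in\Phi$ by Lemma 5. Then
$$\tfrac12\|Z(\mathbf u)\|^2\le\lambda\langle\varphi,Z(\mathbf u)\rangle-\tfrac12\lambda^2+C\delta\rho^2 .$$
Lemma 4 in dimension $T+1$ shows that the process $Z$ built from the design $G$ is $o_P(\rho)$ for $\|\mathbf c\|\le C_1\rho$. Its centering is the same as that of $Z(\mathbf u)$, since $\|\mathbf c\|=\|\mathbf u\|$. Likewise $f'(\boldsymbol\epsilon)^\top G\mathbf c/m=o_P(\rho^2)$.

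Expanding $\varphi(\boldsymbol\epsilon+G\mathbf c+\mathbf d)$ to first order in $\mathbf d$ costs at most $C\lambda h^{-5/2}\|\mathbf d\|^2/m=O_P(\rho^{5/2})$. Put $y_k=\sqrt n\,\mathbf p_k^\top W/m$. By (9) and (15),
$$R_*-R(\mathbf u)\le\sum_{k=1}^Tc_ky_k-\frac{ah^2z_1}2-\frac{\lambda^2}2-\frac{\rho^2\sigma^2}{2a}+C\delta\rho^2+o_P(\rho^2).\tag{17}$$

*Step 4: The gap.* Let $\chi$ be the function in Lemma 7(d), with $\chi(0)=\chi(0+)$. Put $\chi_k=\chi(z_k)$ for $k\le T$ and $\chi_{T+1}=0$. This sequence is nonincreasing, and
$$\sum_k(\chi_k-\chi_{k+1})\,s\,\mathrm e^{-sz_k}\le s\chi(0)+s\int_0^\infty\mathrm e^{-sy}d\chi(y)=A_s(\chi).$$
Summation by parts and (16) give
$$\sum_k\chi_ky_k^2=\rho^2\sum_k(\chi_k-\chi_{k+1})\frac{\|\Pi_kW\|^2}m\le\rho^2\sigma^2+a\lambda^2\theta M(\chi)+o_P(\rho^2).$$
Omitting terms with $c_k=0$, we also have $\sum_{k\ge1}c_k^2/\chi_k\le h^2B_{z_1}(\chi)$.

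Insert the inequality
$$c_ky_k\le\frac{ac_k^2}{2\chi_k}+\frac{\chi_ky_k^2}{2a}$$
into (17). Since $\theta M(\chi)\le1$,
$$R_*-R(\mathbf u)\le\frac{ah^2}2\int_0^\infty\Big(\frac1\chi-1\Big)+C\delta\rho^2+o_P(\rho^2).$$
The integral is strictly less than $\Psi(\theta)$. For small $\delta$, comparison with (11) gives $R(\mathbf u)\ge\min R+c\rho^2$.

By (3), (5), and (6), the function $R$ is $C\rho$-Lipschitz on the ball of radius $2C_1\rho$. The bound on the distance follows. ■

## VII. Discussions

The threshold can also be read as a critical sample size,
$$m_c=\frac{2n\|f\|_\infty}{\mathrm e\,ah^2}.$$
By Theorem 2, the smallest curvature at the solution is asymptotically $a(1-m_c/m)$. More data therefore improve the local rate of gradient descent, and the rate degenerates as $m$ decreases to $m_c$. A decrease of the iteration count with $m$ was observed in [1]. Those experiments use $n=10$ and $h=10$, outside our regime, so we do not claim to explain them.

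Theorems 1 and 3 show that passing below $h_c$ has two costs: the minimizer becomes slower to find, and it becomes less accurate. Since $h_c$ is a constant multiple of the estimation error above the threshold, the bandwidth should not be much smaller than the accuracy one expects from the fit.

Our results do not contain those of [1], which allow general bounded inputs and noise that depends on the input. We have not treated non-Gaussian inputs, rough noise densities, the point $\theta=1$, or bandwidths $h=o(h_c)$. Theorem 3 concerns the stated class of methods and $o(n)$ steps. Whether some polynomial time algorithm finds the global minimizer below $h_c$ remains open.
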